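# On the Capacity of Multiple Unicast Networks: Semi-Linear Regions and Sublinear Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a directed acyclic network with $k$ unicast sessions, serving the sessions one at a time approximates the network coding capacity region within a factor $k$. We ask whether a computable inner bound can do better, and study two kinds of inner bound.

The first is the semi-network linear coding capacity region of Kim, which time-shares scalar-linear solutions. We answer his question about its quality by showing that its worst-case loss is exactly $k$ for every $k$. The same holds if we time-share linear codes of any fixed dimension over arbitrary finite fields.

The second mixes several sessions throughout the network and cancels their interference along cheap paths. It gives a deterministic polynomial time algorithm that approximates the zero-error capacity region along any ray within a factor $O(k\log\log k/\log k)$. The rates it finds are achieved by vector-linear codes over every finite field. For two sessions, one linear program gives the factor $19/10$. An adaptation of a construction of Lubetzky and Stav shows that no method based on linear codes can achieve the factor $k^{1-\delta}$ for a fixed $\delta>0$.

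# 1 Introduction

The capacity region of a network is the set of rates at which its messages can be delivered together when intermediate nodes may code. For a single message it is given by minimum cuts. For several messages, natural exact versions of the problem are undecidable, so one looks for inner bounds that can be computed and that have a guarantee.

Kim [1] constructed a computable inner bound from scalar-linear solutions. He asked how close it is to the linear coding capacity region, and whether the linear and general regions can be computed efficiently. The second question continues one of Cannons et al. [3]. In this work, we answer the first question for multiple unicast networks, and give a nontrivial approximate answer to the second.

## 1.1 Network Coding Model

**Definition (Network).** A *$k$-unicast network* is a finite directed acyclic multigraph $(V,E)$ with capacities $c:E\to\mathbb Z_{>0}$ and $k$ sessions $(s_i,t_i)$. We assume that $s_i\ne t_i$ and that there is a path from $s_i$ to $t_i$. Terminals of different sessions may coincide. We write $m=|E|$, and $\mu_i$ for the minimum capacity of an $s_i$–$t_i$ cut.

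**Definition (Code and Regions).** In a code of block length $n$ over a finite alphabet, $s_i$ holds a message of $h_i$ symbols. Each edge $e$ carries $nc(e)$ symbols computed from the information at its tail, and $t_i$ recovers message $i$ without error. The *capacity region* $\mathcal C$ is the closure of the set of rate vectors $(h_i/n)_i$. Restricting to routing gives $\mathcal C_r$. Restricting to vector-linear codes over a finite field $F$ gives $\mathcal C_l^F$.

Kim's *semi-network linear coding capacity region* $\mathcal C_l'$ is obtained by fractionally packing scalar-linear solutions over $F$, each of which delivers one symbol of each message in some subset. All these regions are closed under decreasing coordinates. Since session $i$ alone can be routed at rate $\mu_i$,

$$\mathcal C_r\subseteq\mathcal C_l'\subseteq\mathcal C_l^F\subseteq\mathcal C\subseteq\prod_i[0,\mu_i]\subseteq k\,\mathcal C_r. \tag{1}$$

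As in [1, 2], we probe a region by rays. For a rational vector $q$ with positive entries, put

$$\lambda^*(q)=\max\{\lambda:\lambda q\in\mathcal C\},\qquad \lambda_0(q)=\min_i \mu_i/q_i .$$

Then $\lambda_0/k\le\lambda^*\le\lambda_0$. Sessions with zero demand can simply be deleted.

## 1.2 Previous Works

Li [4] showed that solvability of networks is undecidable. Kühne and Yashfe [5] showed the same for the existence of approximate vector-linear solutions. Kamath et al. [6] showed that two-unicast networks already contain the general exact problem. These results do not address approximation within a factor.

In undirected networks, routing is within $O(\log k)$ of capacity, and Cao [7] recently showed that this is tight. In directed networks, routing can lose a factor of order $k$ [8]. We know of no earlier algorithm that guarantees a factor $o(k)$ on all directed acyclic $k$-unicast networks, or a constant factor below $2$ when $k=2$.

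The closest result is due to Blasiak, Kleinberg and Lubetzky [9]. They approximate the broadcast rate of index coding with $k$ messages within $O(k\log\log k/\log k)$. Their Ramsey-type argument finds either messages that can share a transmission or an ordered set that gives an outer bound. We borrow this plan. In index coding, however, there is one bottleneck and side information is free. In a network, side information must cross edges that other sessions also need. The known reduction from network coding to index coding [10] adds a message for each edge and is not known to preserve approximation ratios.

We also use the following tools.

- The algebraic framework of Koetter and Médard [11].
- The generalized network sharing bound of Kamath, Tse and Anantharam [12].
- The logarithmic flow–cut gap for triangle-cast of Chekuri, Kamath, Kannan and Viswanath [13].
- The trade of rate between two sessions of Erez and Feder [14].
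- Multiplicative length updates, as in Garg and Könemann [15] and in [1].

We prove the versions that we need.

Vector-linear codes are known to beat scalar ones, for instance by a ratio of $1.2$ in [9], and on two-unicast networks in [16]. For one multicast message, $\mathcal C'_l$ is just the routing region, so the multicast coding advantage [17] already separates it from $\mathcal C_l^F$. That effect is absent for unicast sessions. Nonlinear codes beat all vector-linear codes by a factor $k^{\varepsilon}$, for some $\varepsilon>0$, in [18]. Lubetzky and Stav [19] gave an almost linear gap for scalar codes over a fixed field.

## 1.3 Our Results

All networks below are directed, acyclic and multiple unicast.

### 1.3.1 Semi-Linear Regions

Let $\mathcal C^{(d)}$ be the region obtained by time-sharing linear codes that carry at most $d$ message symbols in total, over arbitrary finite fields. It is defined formally in Section 2.1. It contains $\mathcal C'_l$ when $d\ge k$.

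**The semi-linear region can be as weak as (1) allows** (Theorem 2). For all $k$, $d$ and $\varepsilon>0$, there is a $k$-unicast network in which every $\mathcal C_l^F$ is a cube $[0,a]^k$, while every point of $\mathcal C^{(d)}$ has coordinate sum at most $(1+\varepsilon)a$.

### 1.3.2 Approximation of Capacity Regions

1. **A sublinear factor** (Theorem 9, our main result). There is a function $\rho(k)=O(k\log\log k/\log k)$ such that $\mathcal C\subseteq\rho(k)\,\mathcal C_l^F$ for every $k$-unicast network and every finite field $F$. Along any ray, a point of $\mathcal C_l^F$ with this guarantee can be computed in deterministic polynomial time.

2. **Two sessions** (Theorem 10). For $k=2$, one linear program achieves the factor $19/10$. Consequently $\mathcal C\subseteq(k-\frac1{10})\,\mathcal C_l^F$ for every $k\ge2$.

3. **A limit for linear codes** (Proposition 11). There are $k$-unicast networks in which vector-linear codes over every finite field lose a factor $k\exp(-O(\sqrt{\log k\log\log k}))$.

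Thus the worst-case advantage of nonlinear over linear coding for $k$ unicast sessions is both $o(k)$ and $k^{1-o(1)}$.

# 2 Semi-Network Linear Coding Capacity Regions

In this chapter, we construct networks in which large linear codes let all sessions use the same edges at once, while small codes gain almost nothing over routing.

## 2.1 Definitions

**Definition (Scheme).** Fix $F$. A *scheme* of rate $r\in\mathbb Q_{\ge0}^k$ and *load* $f\in\mathbb Q_{\ge0}^E$ is an $F$-linear code that, for some $n$, delivers $nr_i$ symbols of message $i$ and puts at most $nf(e)$ symbols on each edge $e$.

Rates and loads add when schemes run side by side, and they can be scaled by positive rationals. If $f\le\rho c$, then $r/\rho\in\mathcal C_l^F$. A code over an extension field of $F$ is an $F$-linear code with the same rate and load.

**Definition (Bounded Dimension).** A *piece of dimension at most $d$* is a linear code over some finite field that delivers $h_i$ symbols of message $i$, where $\sum_ih_i\le d$, using some number $n_e$ of symbols on each edge $e$. The region $\mathcal C^{(d)}$ is the closure of the set of vectors $\sum_P x_Ph^P$. Here $P$ ranges over finitely many such pieces, $x_P\ge0$, and $\sum_Px_Pn^P_e\le c(e)$ for all $e$.

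## 2.2 Properties

The following standard lemma [11] is used in both chapters. The code it gives is not yet a solution, because the sessions interfere.

**Lemma 1 (Mixing).** *Let $S$ be a set of sessions and let $r_i\le\mu_i$ be positive rationals for $i\in S$. There are a block length $n$, a finite extension $K$ of $F$, and a $K$-linear code of load $c$ with the following property. If each $s_i$ sends $x_i\in K^{nr_i}$, then $t_i$ obtains*
$$z_i=\sum_{j\in S}H_{ij}x_j\in K^{nr_i},$$
*and every $H_{ii}$ is invertible.*

*Proof.* Choose $n$ so that all $nr_i$ are integers, and split each edge $e$ into $nc(e)$ unit edges. Treat all encoding and readout coefficients as indeterminates. By Menger's theorem there are $nr_i$ edge-disjoint paths from $s_i$ to $t_i$. Routing along them makes $H_{ii}$ the identity, so $\det H_{ii}$ is a nonzero polynomial. The product of these determinants is nonzero at some point over a sufficiently large extension of $F$. ∎

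**Theorem 2.** *For all $k,d\ge1$ and $\varepsilon>0$, there are a $k$-unicast network and an integer $a\ge1$ such that $\mathcal C=\mathcal C_l^F=[0,a]^k$ for every finite field $F$, while*
$$\sum_iR_i\le(1+\varepsilon)a\qquad\text{for all }R\in\mathcal C^{(d)}.$$
*In particular, the least $\rho$ such that $\mathcal C_l^F\subseteq\rho\,\mathcal C_l'$ for all $k$-unicast networks is $k$.*

*Proof.* (Construction) Let $L$ be large and $a=L^{k-1}$. Each point $v\in\{1,\dots,L\}^k$ is a *cell*, consisting of an entrance and an exit joined by a unit edge. We add:

- a unit edge from the exit of $v$ to the entrance of each cell obtained by increasing one coordinate of $v$ by one;
- a unit edge from $s_i$ to the entrance of each cell with $v_i=1$;
- a unit edge from the exit of each cell with $v_i=L$ to $t_i$;
- an edge of capacity $a$ from $s_j$ to $t_i$, for all $j\ne i$.

The $a$ lines in direction $i$ show that $\mu_i=a$. Apply Lemma 1 with all $r_i=a$, and send $x_j$ to each $t_i$, $i\ne j$, on the direct edge. Receiver $t_i$ subtracts the interference and inverts $H_{ii}$. With (1), this gives $\mathcal C=\mathcal C_l^F=[0,a]^k$.

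(Paths of a piece) Consider a piece with $h=\sum_ih_i\le d$, and let it put $n_v$ symbols through cell $v$. Setting the other messages to zero shows that every $s_i$–$t_i$ cut carries at least $h_i$ symbols. Hence there are $h_i$ paths from $s_i$ to $t_i$, at most $n_v$ of which use $v$. Give $v$ a set of $n_v$ slots, and assign the paths of each session through $v$ to distinct slots. Paths of different sessions may share a slot.

Call $v_1+\dots+v_k$ the *time* of $v$. Each of the $h$ paths visits one cell at each time in some interval. The *state* $\sigma_\tau$ at time $\tau$ records which paths have not started, which have finished, and the partition of the others according to the slot they occupy. There are at most $b=(d+2)^d$ states. If $|\sigma|$ denotes the number of classes in the partition, then

$$\sum_\tau|\sigma_\tau|\le\sum_vn_v.$$

A step of a path of session $i$ is *useful* if it increases coordinate $i$. There are exactly $h(L-1)$ useful steps.

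Suppose that $\sigma_\tau=\sigma_{\tau'}=\sigma$ with $\tau\le\tau'$. Then the same paths are present throughout $[\tau,\tau']$. The paths in one class have the same displacement over this interval, and its coordinates sum to $\tau'-\tau$. They belong to different sessions, so together they make at most $\tau'-\tau$ useful steps. Thus at most $|\sigma|(\tau'-\tau)$ useful steps occur between $\tau$ and $\tau'$.

(Counting) We claim that if an interval $I$ of times contains at most $j$ different states, then the number of useful steps within $I$ is at most

$$\sum_{\tau\in I}|\sigma_\tau|+2h(2^j-1).$$

This is clear for empty $I$. Otherwise, choose a state $\sigma$ in $I$ with the fewest classes, and let $\tau,\tau'$ be its first and last occurrences. The useful steps between them number at most $|\sigma|(\tau'-\tau)\le\sum_{t=\tau}^{\tau'}|\sigma_t|$. The parts of $I$ before $\tau$ and after $\tau'$ contain at most $j-1$ states each. The two transitions joining the three parts contribute at most $2h$ steps. The claim follows by induction on $j$.

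Taking $j=b$ gives $\sum_vn_v\ge h(L-D)$, where $D=1+2^{b+1}$ depends only on $d$. The cells have total capacity $L^k$, so every $R\in\mathcal C^{(d)}$ satisfies

$$\sum_iR_i\le \frac{L^k}{L-D}=\frac{L}{L-D}\,a.$$

This is at most $(1+\varepsilon)a$ for large $L$. The last assertion follows by taking $d=k$ and using (1). ∎

## 2.3 Discussion

Theorem 2 shows that no improvement of the oracles in [1], and no fixed increase in the dimension of the pieces, can beat the factor $k$ in the worst case. It also suggests what to pack instead: the code of Lemma 1, together with some means of cancelling its interference.

# 3 Approximation of Network Capacity Regions

In this chapter, we show that if a rate vector is achievable at all, then most sessions can be placed in groups whose interference is cheap to cancel. Each group is then served for a constant number of uses of the network.

## 3.1 Definitions

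Let $w:E\to\mathbb R_{\ge0}$ be a length function, and let $d(u,v)$ be the directed distance, which may be infinite. The *volume* of an edge set $Z$ is $\sum_{e\in Z}c(e)w(e)$, and $W$ is the volume of $E$. The *cost* of a load $f$ is $\sum_ew(e)f(e)$. Thus the code of Lemma 1 costs $W$.

We use the following observation repeatedly. Let $X\subseteq V$ and $U_\theta=\{v:d(X,v)\le\theta\}$. An edge $e$ leaves $U_\theta$ only for $\theta$ in an interval of length at most $w(e)$. Therefore, for every $\eta>0$,

$$\text{the edges leaving }U_\theta\text{ have capacity at most }W/\eta\text{ for some }\theta\in[0,\eta). \tag{2}$$

## 3.2 Properties

We begin with the outer bounds.

**Lemma 3 ([12]).** *Let $1,\dots,A$ be distinct sessions, in any order. Suppose that deleting an edge set $Z$ leaves no path from $s_i$ to $t_j$ whenever $i\le j$. Then $R_1+\dots+R_A\le c(Z)$ for all $R\in\mathcal C$.*

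*Proof.* Fix all other messages. Everything seen by $t_j$ is a function of the symbols on $Z$ and of the messages $j+1,\dots,A$. So the symbols on $Z$ determine the messages $A,A-1,\dots,1$ in turn. Counting proves the inequality for every code, and it passes to the closure. ∎

**Lemma 4 (compare [13]).** *Suppose that $d(s_i,t_j)\ge\eta>0$ for $1\le i\le j\le A$. Then every $R\in\mathcal C$ satisfies*
$$R_1+\dots+R_A\le(1+\lceil\log_2A\rceil)\,W/\eta .$$

*Proof.* We construct a set $Z$ for Lemma 3 with at most this capacity, by induction on $A$. The induction is over induced subgraphs, in which distances can only be larger and absent terminals impose no condition. For $A=1$, use (2).

For $A>1$, let $a=\lceil A/2\rceil$. Apply (2) with $X=\{s_1,\dots,s_a\}$, and delete the edges leaving the resulting set $U$. No $t_j$ with $j>a$ lies in $U$. A surviving path from $s_i$ with $i\le a$ stays inside $U$, and a surviving path to $t_j$ with $j>a$ avoids $U$. It therefore suffices to treat the sessions $1,\dots,a$ inside $U$ and the others outside $U$. The volumes of these two subgraphs sum to at most $W$, which completes the induction. ∎

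We next give two ways to cancel interference. The first handles sessions of very different rates, and extends an idea of [14].

**Lemma 5.** *Let $r_i\le\mu_i$ be positive rationals for sessions $1,\dots,a$, with $r_{i+1}\le r_i/8$. Then there is a scheme with these rates and load $2c$.*

*Proof.* Apply Lemma 1 and put $h_i=nr_i$. Source $i$ restricts its input to $\bigcap_{j>i}\ker H_{ji}$, and receiver $i$ works modulo $\sum_{j>i}\operatorname{im}H_{ij}$. This removes all interference. Each of the two operations loses at most $\sum_{j>i}h_j\le h_i/7$ dimensions. Since $H_{ii}$ is invertible, the induced map has rank at least $5h_i/7$. Thus load $c$ supports the rates $r_i/2$. ∎

The second handles sessions of equal rate $r$. Assume $W>0$, fix an integer $g\ge1$, and put

$$\eta=\frac{W}{gr},\qquad\eta'=\frac{\eta}{g}.$$

**Definition (Hub Group).** An ordered list of $g$ sessions, numbered $1,\dots,g$, is a *hub group* if there are nodes $u_i,v_i$ such that $d(s_i,u_i)\le\eta$ and $d(v_i,t_i)\le\eta$ for all $i$, and

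$$d(u_i,t_j)\le\eta',\qquad d(s_j,v_i)\le\eta'\qquad\text{for all } i<j.$$

**Lemma 6.** *If $r\le\mu_i$ for all members of a hub group, then they can all be served at rate $r$ by a scheme of cost at most $4W$.*

*Proof.* Apply Lemma 1, and in addition send the following along shortest paths.

- The vector $x_i$ goes from $s_i$ to $u_i$, and from there to every $t_j$ with $j>i$.
- Every $s_j$ with $j>i$ sends $H_{ij}x_j$ to $v_i$, which forwards only their sum to $t_i$.

Receiver $t_i$ now knows all earlier messages and the total interference from later ones, so it recovers $x_i$. The cost is at most $W+r\,(2g\eta+g(g-1)\eta')\le4W$. ∎

The hubs matter because only $2g$ of these paths have length as large as $\eta$. The next lemma shows that when hubs do not exist, the short paths can be lengthened at little cost in volume.

**Lemma 7.** *Let $\Lambda\ge8$, let $i$ be a session, and let $N$ be a nonempty set of sessions. In polynomial time we can find one of the following.*

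(a) *At most $\Lambda$ nodes $u$ with $d(s_i,u)\le\eta$, such that at least $|N|/2$ sessions $j\in N$ have $d(u,t_j)\le\eta'$ for one of these nodes.*

(b) *A set of at least $|N|/4$ sessions $j\in N$, and for each of them an edge set $E_{ij}$ of volume at most $8W/\Lambda$, with the following property. On every $s_i$–$t_j$ path of length less than $\eta$, the edges in $E_{ij}$ have total length more than $\eta'$.*

*The same holds with all edges reversed and with sources and receivers exchanged.*

*Proof.* Let $B=\{u:d(s_i,u)\le\eta\}$. Say that $u$ *covers* $j$ if $d(u,t_j)\le\eta'$. While some $u\in B$ covers at least $|N|/\Lambda$ of the remaining sessions, select $u$ and remove those sessions. At most $\Lambda$ nodes are selected. If at least half of $N$ is removed, we have (a).

Otherwise more than $|N|/2$ sessions remain, and every node of $B$ covers fewer than $|N|/\Lambda$ of them. For a remaining $j$, let $E_{ij}$ consist of the edges whose head lies in $B$ and covers $j$. The volumes of these sets sum to at most $W|N|/\Lambda$. Discard the at most $|N|/8$ sessions for which the volume exceeds $8W/\Lambda$. Discard also the at most $|N|/8$ sessions covered by $s_i$ itself. At least $|N|/4$ are left.

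Let $j$ be one of them, and take an $s_i$–$t_j$ path of length less than $\eta$. It lies in $B$. Its first node does not cover $j$, and its last node does. Let $u$ be its last node that does not cover $j$. All edges after $u$ belong to $E_{ij}$, and their total length is at least $d(u,t_j)>\eta'$. ∎

Let $A$ be the least positive integer with $A>2g(1+\lceil\log_2A\rceil)$, and put

$$\Lambda=4gA^2,\qquad n_0(g)=16^{2A}(8\Lambda^2)^g .$$

As $g\to\infty$ we have $A=O(g\log g)$, and hence $\log n_0(g)=O(g\log g)$.

**Lemma 8.** *Let $N_0$ be a set of at least $n_0(g)$ sessions, each with $d(s_i,t_i)\ge\eta$. In polynomial time we can either find a hub group in $N_0$, or conclude correctly that no $R\in\mathcal C$ has $R_i\ge r$ for all $i\in N_0$.*

*Proof.* (Search) We keep a set $N$ of candidates, initially $N_0$. In each step we remove one session $i$ from $N$, label it, and shrink $N$ as follows. First apply Lemma 7 to $i$ and $N$.

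- In case (b), label $i$ *outward*, and keep the sessions given by the lemma.
- In case (a), apply the reversed lemma to $i$ and the covered sessions. If its case (b) occurs, label $i$ *inward*, and keep the sessions that it gives.
- If case (a) occurs both times, then at least $|N|/4$ candidates are covered in both directions, by at most $\Lambda^2$ pairs of nodes. Choose a pair $(u_i,v_i)$ that covers at least $|N|/(4\Lambda^2)$ of them. Keep these, and label $i$ *joined*.

Removing $i$ from a set of size at least two at most halves it. So a step divides the number of candidates by at most $16$ for the first two labels, and by at most $8\Lambda^2$ for the third. By the choice of $n_0(g)$, we can continue until there are $g$ joined sessions, $A$ outward sessions, or $A$ inward sessions. Any $g$ joined sessions, in the order of their selection, form a hub group.

(Outer bound) Suppose that there are $A$ outward sessions, numbered $1,\dots,A$ in the order of their selection. For $i<j$, session $j$ was kept when $i$ was labelled, so $E_{ij}$ is defined. Put

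$$w'(e)=w(e)\Bigl(1+g\sum_{i<j}\mathbf 1[e\in E_{ij}]\Bigr).$$

The total volume under $w'$ is at most

$$W+g\cdot\frac{A^2}{2}\cdot\frac{8W}{\Lambda}=2W .$$

For $i<j$, every $s_i$–$t_j$ path has $w'$-length at least $\eta$, because $g\eta'=\eta$. For $i=j$ this holds by hypothesis. Lemma 4, applied to $w'$, shows that every $R\in\mathcal C$ satisfies

$$R_1+\dots+R_A\le(1+\lceil\log_2A\rceil)\frac{2W}{\eta}=2gr\,(1+\lceil\log_2A\rceil)<Ar .$$

For inward sessions, the same argument applies with the order reversed. ∎

## 3.3 Algorithms

Let $g$ be the largest integer with $n_0(g)\le\sqrt k$, or $g=1$ if there is none. Then $g=\Omega(\log k/\log\log k)$, so

$$\sigma=\frac{4k}{g}+6n_0(g)=O\!\left(\frac{k\log\log k}{\log k}\right).$$

Like the ray oracles of [1], our algorithm repeatedly asks for a cheap scheme under the current edge lengths. The first algorithm supplies that scheme. Its input is a vector $r$ whose entries $r_i\le\mu_i$ are integer powers of two, possibly with negative exponents, and a positive length function $w$.

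**Algorithm `CheapScheme`$(r,w)$**

1. Divide the sessions into classes according to $r_i$. Perform steps 2 and 3 in each class, defining $\eta$ and $\eta'$ from the rate of that class.
2. Route each session with $d(s_i,t_i)<\eta$ on a shortest path, and remove it.
3. While at least $n_0(g)$ sessions of the class remain, apply Lemma 8. If it gives a hub group, serve the group by Lemma 6 and remove it. Otherwise reject.
4. Divide all remaining sessions into at most $3n_0(g)$ sets, such that within each set the exponents $\log_2r_i$ are distinct and congruent modulo $3$. Serve each set by Lemma 5.
5. Return the total load.

**Algorithm `Test`$(R)$**, for rational $R$ with $0<R_i\le\mu_i$

1. Round each $R_i$ down to a power of two, $r_i$. Set $y_e=1$ for all $e$.
2. Repeat $m^2$ times:
   - Put $Y=\sum_ey_e$ and $w(e)=(y_e+Y/m)/c(e)$.
   - Compute $f=$ `CheapScheme`$(r,w)$. If it rejects, reject.
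   - Put $x_e=f(e)/(2\sigma m\,c(e))$, and replace $y_e$ by $y_e(1+x_e)$.
3. Accept, and return the average of the $m^2$ loads.

### Analysis

**Theorem 9.** *Let $\rho(k)=24\sigma=O(k\log\log k/\log k)$. Given a $k$-unicast network and a positive rational vector $q$, a deterministic polynomial time algorithm computes a number $\lambda\ge\lambda^*(q)/\rho(k)$ such that $\lambda q\in\mathcal C_l^F$ for every finite field $F$. In particular, $\mathcal C\subseteq\rho(k)\,\mathcal C_l^F$.*

*Proof.* (Cost) By Lemma 8, `CheapScheme` rejects only if $r\notin\mathcal C$. Otherwise it returns the load of a scheme of rate $r$. A session served in step 2 costs less than $W/g$. A group of $g$ sessions served in step 3 costs at most $4W$. Step 4 is possible because each class has fewer than $n_0(g)$ sessions left, and it costs at most $6n_0(g)W$. Hence

$$\sum_ew(e)f(e)\le\sigma W. \tag{3}$$

(Congestion) In `Test` we have $W=2Y$. Keeping only the term $Y/m$ of $w$ in (3) gives $x_e\le1$ for every $e$. Keeping only the term $y_e$ gives $\sum_ey_ex_e\le Y/m$. So $Y$ grows by a factor of at most $1+1/m$ in each round, and its final value is at most $me^{m}$.

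Since $1+x\ge2^x$ on $[0,1]$, the sum of $x_e$ over all rounds is at most $\log_2(me^m)\le3m$. The average load on $e$ is therefore at most

$$2\sigma m\,c(e)\cdot\frac{3m}{m^2}=6\sigma c(e).$$

Since $R\le2r$, acceptance implies $R/(12\sigma)\in\mathcal C_l^F$. Rejection implies $R\notin\mathcal C$. Neither the algorithm nor the loads depend on $F$.

(Ray search) Run `Test` on $2^{-j}\lambda_0q$ for $j=0,1,\dots$ until it accepts. This happens by $j=\lceil\log_2k\rceil$, because $\lambda^*\ge\lambda_0/k$. At the first accepted value we have $\lambda^*\le2\cdot2^{-j}\lambda_0$. Return $\lambda=2^{-j}\lambda_0/(12\sigma)$.

The algorithm uses polynomially many minimum cut, shortest path and greedy computations. Every load is a sum of polynomially many capacities and rates, and every $y_e$ is a product of at most $m^2$ factors $1+x_e$. So all numbers have polynomial bit length.

Finally, every point of $\mathcal C$ is a limit of positive rational points of $\mathcal C$. Since $\mathcal C_l^F$ is closed, the inclusion follows. ∎

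Because $\mathcal C_l^F\subseteq\mathcal C$, the same number $\lambda$ also approximates the boundary of each linear region. The algorithm finds the groups, paths and time shares. It does not write down coding coefficients, since the block length may be exponential in the bit length of the input.

## 3.4 Two Sessions

The constants above are large. For two sessions a direct argument is available.

**Theorem 10.** *For a two-unicast network and a positive rational vector $q$, one linear program of polynomial size gives a number $\lambda\ge\frac{10}{19}\lambda^*(q)$ with $\lambda q\in\mathcal C_l^F$ for every finite field $F$. Consequently, every $k$-unicast network with $k\ge2$ satisfies $\mathcal C\subseteq(k-\frac1{10})\,\mathcal C_l^F$.*

*Proof.* (Program) Assume $q_1\ge q_2$. The variables are $\theta,\lambda'\ge0$ and four flows. Two have values $\lambda'q_i$, from $s_i$ to $t_i$. The other two have value $\theta\lambda_0q_2$, one from $s_1$ to $t_2$ and one from $s_2$ to $t_1$. On each edge, the total flow must be at most $(1-\theta)c(e)$. We maximize $\lambda=\theta\lambda_0+\lambda'$.

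A rational feasible point gives a scheme of rate $\lambda q$ and load at most $c$. Indeed, use Lemma 1 with rates $\lambda_0q$ for a fraction $\theta$ of the time. The two cross flows carry $H_{21}x_1$ to $t_2$ and $x_2$ to $t_1$, which cancels the interference. The other two flows are routed directly.

(Duality) Let $R=\lambda^*q$. Writing $P_{ij}$ for the indicator vector of a path from $s_i$ to $t_j$, consider all loads of the two forms

$$R_1P_{11}+R_2P_{22},\qquad c+R_2(P_{12}+P_{21}).$$

We show below that, for every $w\ge0$, one of them costs at most $1.9\,W$. By linear programming duality, some convex combination of them is then at most $1.9\,c$. Let $\theta'$ be its total weight on the second form. Dividing the combination by $1.9$ gives a feasible point with

$$\theta=\frac{\theta'\lambda^*}{1.9\,\lambda_0}\le\frac{\theta'}{1.9},\qquad\lambda'=\frac{(1-\theta')\lambda^*}{1.9}.$$

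Its value is $\lambda^*/1.9$, as required.

(Cost) Normalize $W=1$. Put $\delta_{ij}=d(s_i,t_j)$ and $\gamma_i=1-R_i\delta_{ii}$. A flow of value $R_i$ fits in the network, so $\gamma_i\ge0$. If $\gamma_1+\gamma_2\ge0.1$, a load of the first form costs at most $1.9$. Assume therefore that $\gamma_1+\gamma_2<0.1$.

Let $U_t=\{v:d(v,t_2)\le t\}$, let $Z_t$ be the set of edges entering $U_t$, and put $M(t)=\int_0^tc(Z_x)\,dx$. The edges with head in $U_t$ have volume at least $M(t)$. In particular $M(t)\le1$. For $t<\delta_{22}$, the set $Z_t$ is an $s_2$–$t_2$ cut, so $c(Z_t)\ge R_2$ and $M(t)\ge R_2t$.

Let $p=\min(\delta_{12},\delta_{22})$ and $t<p$. Then $Z_t$ separates both sources from $U_t$. The subgraph outside $U_t$ has volume at most $1-M(t)$. By (2), its $s_1$–$t_1$ paths can be cut by edges of capacity at most $(1-M(t))/\delta_{11}$. Lemma 3 now gives

$$R_1+R_2\le c(Z_t)+R_1\,\frac{1-M(t)}{1-\gamma_1}.$$

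Using $R_1\ge R_2$, $M(t)\ge R_2t$ and $c(Z_t)\ge R_2$, we obtain

$$c(Z_t)\ge R_2\bigl(1+(R_2t-\gamma_1)_+\bigr)\qquad(t<p).$$

Integrating this over $[0,p)$, and the bound $c(Z_t)\ge R_2$ over $[p,\delta_{22})$, yields

$$1\ge1-\gamma_2+\tfrac12(R_2p-\gamma_1)_+^2 .$$

Thus $R_2p\le\gamma_1+\sqrt{2\gamma_2}\le\sqrt{0.2}<0.45$. Since $R_2\delta_{22}>0.9$, we must have $p=\delta_{12}$. Hence $R_2\delta_{12}<0.45$.

The same argument, with the edges leaving $\{v:d(s_2,v)\le t\}$ and the opposite order in Lemma 3, gives $R_2\delta_{21}<0.45$. So a load of the second form costs less than $1.9$.

For $k$ sessions and rational $R\in\mathcal C$, serve two sessions with load $1.9\,c$, and route each of the others with load $c$. Taking closures proves the last assertion. ∎

## 3.5 Examples

The following networks limit every method based on linear codes. They are the set-intersection instances of Frankl and Wilson [20], used for index coding by Lubetzky and Stav [19]. We choose the second polynomial so that it works in all other characteristics at once. We then apply the usual entrywise product bound to block matrices, as is done for the fractional Haemers bound [21].

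**Proposition 11.** *For all sufficiently large $k$, there is a $k$-unicast network whose capacity along the ray $(1,\dots,1)$ exceeds its linear capacity over every finite field by a factor of at least $k\exp(-O(\sqrt{\log k\log\log k}))$.*

*Proof.* Let $\kappa=\lfloor k/2\rfloor$ and $p\in\{2,3\}$. Let $Q$ be the least power of $p$ with $Q^{Q^2-1}\ge\kappa$. Then $Q=O(\sqrt{\log k/\log\log k})$. Choose distinct subsets $S_1,\dots,S_\kappa$ of size $Q^2-1$ in a set of size $Q^3$. Call $i\ne j$ *adjacent* if $|S_i\cap S_j|\equiv-1\pmod Q$.

The network $\mathcal N_p$ has unit edges from all sources to one node, a unit bottleneck from that node to a second node, and unit edges from the second node to all receivers. It also has a unit edge from $s_j$ to $t_i$ for each adjacent pair.

Consider the polynomials of degree $Q-1$

$$P_1(x)=\binom{x}{Q-1},\qquad P_2(x)=\binom{(x+1)/Q-1}{Q-1}.$$

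For a prime $p'\ne p$ and an integer $x$, the number $(x+1)/Q-1$ is a $p'$-adic integer, and hence so is $P_2(x)$. Taking finite differences, we see that $P_2$ is a combination of the $\binom xa$, $a<Q$, with coefficients in $\mathbb Z[1/p]$.

The matrix with entries $\binom{|S_i\cap S_j|}{a}$ is a sum of $\binom{Q^3}{a}$ integer matrices of rank at most one. Put $M_b=(P_b(|S_i\cap S_j|))_{i,j}$ and $D_p=Q^{3Q}$. It follows that $M_1$ has rank at most $D_p$ in characteristic $p$, and that $M_2$ has rank at most $D_p$ in every other characteristic.

By Lucas's theorem, $M_1$ modulo $p$ has unit diagonal and vanishes on distinct nonadjacent pairs. Send $D_p$ symbols determining $M_1x$ through the bottleneck. Each receiver subtracts the adjacent messages from its coordinate of $M_1x$ and decodes. So the common rate $1/D_p$ is achievable over $\mathbb F_p$.

Now take a linear solution in another characteristic, with block length $n$ and message dimensions $h_i$. Let the bottleneck carry $\sum_jA_jx_j$, and let $B_i$ be the map from this signal to the output of receiver $i$. The block matrix $(B_iA_j)$ has rank at most $n$, identity blocks on the diagonal, and zero blocks on distinct nonadjacent pairs.

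The matrix $M_2$ has unit diagonal and vanishes on adjacent pairs. So multiplying block $(i,j)$ by $(M_2)_{ij}$ produces an identity matrix. Writing $M_2$ as a sum of at most $D_p$ matrices of rank one shows that this identity matrix has rank at most $nD_p$. Hence $\sum_ih_i\le nD_p$, and the common rate is at most $D_p/\kappa$.

Take the disjoint union of $\mathcal N_2$ and $\mathcal N_3$, with one more session on an isolated unit edge if $k$ is odd. Let $D=\max(D_2,D_3)=\exp(O(\sqrt{\log k\log\log k}))$. Every finite field has common rate at most $D/\kappa$.

Over an alphabet of size four, an edge symbol can carry one symbol of $\mathbb F_2$ or $\mathbb F_3$, and a message symbol can be written as two such symbols. So the common rate $1/(2D)$ is achievable. The ratio is at least $\kappa/(2D^2)$. ∎

## 3.6 Discussion and Conclusion

For directed acyclic multiple unicast networks, we showed that packing codes of bounded dimension loses the full factor $k$ in the worst case. Packing the schemes of Lemmas 5 and 6 loses only $O(k\log\log k/\log k)$, and can be done in polynomial time. This is the factor obtained in [9] for index coding, now without any restriction on the acyclic graph or its capacities. The only outer bound in the proof is Lemma 3, so the generalized network sharing bound is also within this factor of the capacity region.

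Our results do not cover multicast demands. They also do not decide whether the linear capacity over a fixed finite field can be approximated to arbitrary accuracy by some algorithm, however slow.

We conclude with two further open problems. The first is to close the gap between $k\exp(-O(\sqrt{\log k\log\log k}))$ and $O(k\log\log k/\log k)$ for the advantage of nonlinear coding. The second is to find the best constant in Theorem 10.
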